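\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{latexsym,amsfonts,amsmath,amssymb}

\title{Nash equilibria with partial monitoring;\\ Generic oddness, index and Lemke-Howson paths\\ for any number of players.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\DeclareMathOperator{\BR}{BR}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\ind}{ind}
\newcommand\cX{\mathcal{X}}
\newcommand\cA{\mathcal{A}}
\newcommand\cK{\mathcal{K}}
\newcommand\cL{\mathcal{L}}
\newcommand\cR{\mathcal{R}}
\newcommand\cS{\mathcal{S}}
\newcommand\cU{\mathcal{U}}
\newcommand\cV{\mathcal{V}}
\newcommand\cW{\mathcal{W}}
\newcommand\R{\mathbb{R}}
\newcommand\bH{\mathbf{H}}
\newcommand\hE{\widehat{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
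\newtheorem{example}{Example}

\begin{document}
\maketitle

\begin{abstract}
We study finite games in which each player maximizes his worst payoff over a compact convex set of conjectures that depends continuously and semi-algebraically on the mixed actions played. This covers partial monitoring, with arbitrary messages and any number of players, and robust games with polytopes of payoffs. For every such information structure and for generic payoffs (generic vertices, in the robust case), the number of Nash equilibria is finite and odd and each has index $\pm1$. Together with one starting point, they are the end-points of Lemke-Howson paths labelled by pure actions.

Perchet obtained paths and an oddness property for two players under a non-degeneracy assumption, which we show to fail on an open set of games. We also prove that, with partial monitoring, generic $2\times n$ games can have exponentially many equilibria and that solving $3\times n$ games exactly is PPAD-hard.
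\end{abstract}

\section*{Introduction}

A generic finite game has an odd number of Nash equilibria. They are end-points of the paths of Lemke and Howson~\cite{LH64}, extended to any number of players by Rosenm\"uller~\cite{Ros71} and Wilson~\cite{Wil71}, and the index of Shapley~\cite{Sha74} orients these paths. Much less is known when players only receive messages about the behavior of their opponents, or do not know their own payoffs, and evaluate an action by its worst case~\cite{GS89}. Such games are called \textsl{robust}~\cite{AB06}, \textsl{partially specified}~\cite{Leh12}, or games with \textsl{partial monitoring}~\cite{Per14}. Their payoffs are concave but not differentiable, and equilibria may well lie at the kinks.

The closest result is due to Perchet~\cite{Per13}. For two players with partial monitoring, he characterizes equilibria as fully labelled points of two auxiliary simplices. If the decompositions of these simplices are non-degenerate, the Lemke-Howson algorithm applies and the number of such points is odd. His method rests on a piecewise linearity property which, as he shows, is lost in robust games. He asks whether his non-degeneracy assumption holds for a large class of games, whether index and stability can be developed for these equilibria, and how their complexity compares with the case of full monitoring. The general structure and oddness theorems that we know of do not apply here, since they require payoffs that are multi-affine~\cite{KM86,Pah23} or at least differentiable in a player's own action~\cite{Pre09,BF24}.

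\bigskip

We show in Section~\ref{SE:warm} that the assumption of~\cite{Per13} fails on a non-empty open set of payoffs and messages. Our main result, Theorem~\ref{TH:main}, is that paths and oddness are nevertheless generic, and in a much larger class of games. Fix any number of players and any continuous, semi-algebraic, compact convex sets of conjectures. Outside a lower-dimensional set of payoffs, the equilibria are odd in number, move analytically and have index $\pm1$. One Lemke-Howson path leads from a prescribed pure profile to an equilibrium of index $+1$, and the other paths pair the remaining equilibria with opposite indices. The messages need not be generic. Robust games are included, provided that the vertices of the uncertainty polytopes are generic. Section~\ref{SE:main} contains the proof, its consequences for stability, and an extension of the structure theorem of Kohlberg and Mertens~\cite{KM86} (for payoff spaces of dimension at least five). Section~\ref{SE:examples} shows that the number of equilibria and the cost of finding one differ sharply from full monitoring when one player has few actions.

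As is classical, we view the worst case of a player as chosen by an adversary. The resulting game is far from generic: the payoff of the adversary is tied to that of the player, and his feasible set moves with the actions played. The point of the proof is that adding a constant to a \textsl{column} of a player's payoff matrix, which has no strategic effect with full monitoring, changes the incentives of the adversary and of no one else. This supplies exactly the parameters needed to adapt the construction of~\cite{KM86}, in its nearest-point form~\cite{GPS93,GW03}. We also borrow the reading of a missing label as a bonus (see~\cite{HP10}) and the use of generic triviality~\cite{BZ94}.

\section{Games with partial monitoring and any number of players}\label{SE:model}

There are $N\geq2$ players. Player $i$ has a finite set $\cA_i$ of at least two actions, these sets being disjoint, and a finite non-empty set $\Omega_i$ of \textsl{scenarios}. His payoff is a matrix $u_i\in\R^{\cA_i\times\Omega_i}$. We write
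\[\cX_i=\Delta(\cA_i),\qquad \cX=\prod_i\cX_i,\qquad \Sigma=\prod_i\Delta(\Omega_i),\qquad \cU=\prod_i\R^{\cA_i\times\Omega_i}.\]

\begin{definition}\label{DF:info}
An information structure is a collection of correspondences $C_i:\cX\rightrightarrows\Delta(\Omega_i)$ that have non-empty compact convex values, are continuous for the Hausdorff distance and have semi-algebraic graphs. A profile $x\in\cX$ is a Nash equilibrium of $u\in\cU$ if $x\in\BR(x)=\prod_i\BR_i(x)$, where
\[\BR_i(x)=\arg\max_{x_i'\in\cX_i}\ \min_{\sigma_i\in C_i(x)}\langle x_i',u_i\sigma_i\rangle .\]
\end{definition}

\begin{example}\label{EX:models}
Let $\cA_{-i}=\prod_{j\neq i}\cA_j$ and $x_{-i}=\bigotimes_{j\neq i}x_j\in\Delta(\cA_{-i})$.
\begin{itemize}
\item[a)] Partial monitoring: $\Omega_i=\cA_{-i}$ and $C_i(x)=\{\sigma_i\in\Delta(\Omega_i);\ \bH_i\sigma_i=\bH_ix_{-i}\}$ for an arbitrary matrix $\bH_i$. For $N=2$ this is the model of~\cite{Per13}, where $\bH_ix_{-i}$ lists the messages that player $i$ would receive with each of his actions.
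\item[b)] Partial monitoring with independent conjectures, in the spirit of~\cite{Leh12}: $\Omega_i=\cA_{-i}$ and $C_i(x)=\co\{x'_{-i};\ x'\in\cX,\ \bH_{ij}x'_j=\bH_{ij}x_j\text{ for all }j\neq i\}$.
\item[c)] Robust games~\cite{AB06}: $\Omega_i=\cA_{-i}\times\Theta_i$ with $\Theta_i$ finite, and $C_i(x)=\{x_{-i}\otimes\lambda;\ \lambda\in\Delta(\Theta_i)\}$. Player $i$ only knows that his payoff mapping lies in the convex hull of the $u_i[\cdot,(\cdot,\theta)]$, $\theta\in\Theta_i$.
\item[d)] Finite strategically robust games~\cite{Lan25}: $\Omega_i=\cA_{-i}$ and $C_i(x)$ is a closed optimal transport ball of fixed radius around $x_{-i}$.
\end{itemize}
\end{example}

These correspondences are semi-algebraic by the theorems of Tarski-Seidenberg and Carath\'eodory. They are continuous because the solution set of a system of linear inequalities is a Lipschitz function of the right-hand side wherever it is non-empty~\cite{Hof52}.

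\medskip

From now on an information structure is fixed. Labels are pure actions, and they are attached to a profile together with worst cases for it.

\begin{definition}
A pair $q=(x,\sigma)\in\cX\times\Sigma$ is pessimistic if, for every $i$, $\sigma_i$ minimizes $\langle x_i,u_i\,\cdot\rangle$ over $C_i(x)$. It carries the label $a\in\cA_i$ if $x_i[a]=0$ or if $(u_i\sigma_i)[a]$ is a largest coordinate of $u_i\sigma_i$. It is fully labelled if it is pessimistic and carries all labels of $\bigcup_i\cA_i$. The set of fully labelled pairs is $\hE(u)$.
\end{definition}

\begin{lemma}\label{LM:labels}
A profile $x$ is a Nash equilibrium of $u$ iff $(x,\sigma)\in\hE(u)$ for some $\sigma$. The set of such $\sigma$ is compact and convex.
\end{lemma}
\textbf{Proof:} A pair is fully labelled iff each $(x_i,\sigma_i)$ is a saddle point of $u_i$ on $\cX_i\times C_i(x)$. By the minmax theorem, the saddle points form a product $\BR_i(x)\times Q_i(x)$, where $Q_i(x)$ is the non-empty compact convex set of optimal strategies of the minimizer. $\hfill\Box$

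\medskip

It remains to say what generic means. A \textsl{bonus} is a vector $b=(c,d)$ with $c_i\in\R^{\cA_i}$ and $d_i\in\R^{\Omega_i}$, where each $c_i$ and each $d_i$ has coordinates summing to zero. Bonuses form a vector space $\cW$, which acts freely on $\cU$ by the translations
\[(u\oplus b)_i[a,\omega]=u_i[a,\omega]+c_i[a]-d_i[\omega].\]
A \textsl{family} is an affine subspace $\cV\subset\cU$ stable under this action. The extreme cases are $\cU$ itself and the set $u\oplus\cW$ of perturbations of one arbitrary game. A property is \textsl{generic} in an affine space (or in an open semi-algebraic subset of it) if it holds outside a closed semi-algebraic set of smaller dimension. It then holds on an open dense set of full measure.

\section{A warm-up: non-degeneracy of best-reply areas is not generic}\label{SE:warm}

Let us recall the setting of~\cite[Section 4]{Per13}, which is Example~\ref{EX:models}a with $N=2$. One takes finite sets of mixed actions $\{x_\ell;\ \ell\in\cL\}$ and $\{y_k;\ k\in\cK\}$, each containing a best reply to every mixed action of the opponent. The area of $\ell$ consists of the $\mathbf y\in\Delta(\cK)$ such that $x_\ell$ is a best reply to $\sum_k\mathbf y[k]y_k$, and areas may be further cut into polytopes. The non-degeneracy assumption requires in particular that a point $\mathbf y$ with a support of size $m$ lies in at most $m$ areas.

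\begin{proposition}\label{PR:notgeneric}
There is a non-empty open set of $2\times4$ games with real-valued messages on which this assumption fails, for every choice of the $x_\ell$, of the $y_k$ and of the subdivision. The set is open with respect to the payoffs and messages of both players.
\end{proposition}
\textbf{Proof:} Consider the following payoffs (left) and messages of player 1 (right):
\[\begin{array}{c|cccc}
&b_1&b_2&b_3&b_4\\ \hline
T&(1,1)&(0,0)&(0,0)&(1,0)\\
B&(0,0)&(1,1)&(1,0)&(0,0)
\end{array}\qquad\qquad
\begin{array}{c|cccc}
&b_1&b_2&b_3&b_4\\ \hline
T&0&0&1&1\\
B&0&1&0&1
\end{array}\]
Player 2 receives the message $0$ after $T$ and $1$ after $B$. Take any game close enough to this one. Player 2 still identifies the mixed action of player 1, and his only best replies to $T$ and to $B$ are $b_1$ and $b_2$. So $b_1$ and $b_2$ are among the $y_k$.

The columns of $\bH_1$ are the vertices of a convex quadrilateral, of which $[\bH_1b_1,\bH_1b_2]$ is a side. Hence player 1 identifies every $y\in[b_1,b_2]$. His only best replies to $b_1$ and to $b_2$ are $T$ and $B$, so both are among the $x_\ell$. Moreover, there is $y^*\in[b_1,b_2]$ against which all his mixed actions are best replies.

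Now let $\bH_1y$ be the crossing point of the diagonals. The compatible conjectures form a segment with ends close to $(b_1+b_4)/2$ and $(b_2+b_3)/2$. The worst payoff of $x$ is thus close to $\min(x[T],x[B])$, and some third $x_\ell$ must be close to $(T+B)/2$. The point $\mathbf y$ supported by $b_1,b_2$ with mean $y^*$ therefore lies in at least three areas. $\hfill\Box$

\section{Quick reminder on semi-algebraic sets and on the index}\label{SE:reminder}

We use the basic properties of semi-algebraic sets~\cite{BCR98}: they are stable under first-order definitions, their dimension is invariant under semi-algebraic bijections and additive in products, and their finitely many connected components are semi-algebraically path-connected. We also use the following fact, which combines Hardt's theorem~\cite[Theorem 9.3.2]{BCR98} with the generic analyticity of semi-algebraic mappings.

\medskip
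\noindent\textsl{Generic triviality.} Let $V\subset\R^d$ be open and semi-algebraic, and let $Z\subset V\times\R^e$ be semi-algebraic, with fibers $Z_v$. One can remove from $V$ a closed semi-algebraic set of dimension less than $d$ so that the following holds for each component $O$ of the rest and each $v\in O$. The part of $Z$ above $O$ is semi-algebraically homeomorphic to $O\times Z_v$, compatibly with the projections on $O$. If $Z_v$ is finite, this part is a disjoint union of graphs of analytic mappings.

\medskip
A standard consequence replaces Sard's theorem for our non-smooth mappings.

\begin{lemma}\label{LM:sard}
If $Z$ is moreover a topological manifold of dimension $d+1$ with boundary $\partial Z$, then, for generic $v$, $Z_v$ is a topological manifold of dimension one (possibly empty) with boundary $(\partial Z)_v$.
\end{lemma}
\textbf{Proof:} The product $O\times Z_v$ is homeomorphic to an open subset of $Z$, so $\dim Z_v\leq1$. A point $y\in Z_v$ thus has a neighborhood made of $m\geq0$ segments glued at $y$. The local homology of $O\times Z_v$ at $(v,y)$ is $\mathbb Z$ in degree $d$ if $m=0$, and $\mathbb Z^{m-1}$ in degree $d+1$ otherwise. That of $Z$ is $\mathbb Z$ in degree $d+1$ at interior points and vanishes at boundary points. So $m=2$ at the former and $m=1$ at the latter. $\hfill\Box$

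\medskip

Let $D$ be a compact convex subset of a Euclidean space, $\Psi:D\rightrightarrows D$ be upper semi-continuous with non-empty compact convex values, and $O$ be open in $D$ with no fixed point of $\Psi$ on its boundary. The fixed point index $\ind(\Psi,O)\in\mathbb Z$ has the following properties, see~\cite{McL18} and~\cite[Chapter VII]{Dol72}.
\begin{itemize}
\item[I1)] It is additive in $O$, it vanishes if $O$ contains no fixed point, and $\ind(\Psi,D)=1$.
\item[I2)] It is invariant under homotopies of such correspondences without fixed points on the boundary of $O$.
\item[I3)] If $\psi$ is a constant self-mapping of a compact convex set $D'$, then $\ind(\Psi\times\psi,O\times D')=\ind(\Psi,O)$.
\item[I4)] If $p:\R^e\to D$ and $\kappa:D\to\R^e$ are continuous, then $\ind(p\circ\kappa,O)$ is the Brouwer degree at $0$ of $\mathrm{id}-\kappa\circ p$ on $p^{-1}(O)$.
\end{itemize}
Recall also that a continuous self-mapping of $\R^e$ at bounded distance from the identity has total degree $1$, and that a locally injective one has local degree $\pm1$.

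The \textsl{index} of an isolated Nash equilibrium is $\ind(\BR,O)$, where $O$ is a small neighborhood of it in $\cX$. It depends only on best replies, and it is the usual index with full monitoring.

\section{Structure and computation of Nash equilibria}\label{SE:main}

We first parametrize the fully labelled pairs. Let $\pi_K$ be the nearest-point projection on a compact convex set $K$. For $w=(z,\zeta)$, with $z_i\in\R^{\cA_i}$ and $\zeta_i\in\R^{\Omega_i}$, define $p(w)=(x,\sigma)\in\cX\times\Sigma$ in two steps:
\[x_i=\pi_{\cX_i}(z_i)\ \text{ for all } i,\qquad\text{then}\qquad \sigma_i=\pi_{C_i(x)}(\zeta_i)\ \text{ for all } i.\]
By Definition~\ref{DF:info}, $p$ is continuous and semi-algebraic. Let $P$ be the orthogonal projection on $\cW$, which subtracts from each $z_i$ and each $\zeta_i$ its mean. Simplices are orthogonal to constant vectors, so $p\circ P=p$. For $q=(x,\sigma)\in\cX\times\Sigma$ and $w\in\cW$, set
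\[G_u(q)=\Big((u_i\sigma_i)_i,\,(-u_i^{\top}x_i)_i\Big),\qquad \kappa_u(q)=P\big(q+G_u(q)\big),\qquad F_u(w)=w-\kappa_u(p(w)).\]
The mapping $F_u:\cW\to\cW$ is continuous and at bounded distance from the identity.

\begin{lemma}\label{LM:param}
For all $u\in\cU$ and $b\in\cW$, $p$ is a homeomorphism from $F_u^{-1}(b)$ onto $\hE(u\oplus b)$, with inverse $q\mapsto b+\kappa_u(q)$. For every family $\cV$, the set
\[\hE_\cV=\{(u,q);\ u\in\cV,\ q\in\hE(u)\}\]
is semi-algebraically homeomorphic to $\cV$.
\end{lemma}
\textbf{Proof:} In the game $u\oplus b$, the payoff of player $i$ is
\[\langle x_i,u_i\sigma_i\rangle+\langle c_i,x_i\rangle-\langle d_i,\sigma_i\rangle .\]
So $q\in\hE(u\oplus b)$ iff, for every $i$, $x_i$ maximizes $\langle\cdot,u_i\sigma_i+c_i\rangle$ on $\cX_i$ and $\sigma_i$ maximizes $\langle\cdot,-u_i^\top x_i+d_i\rangle$ on $C_i(x)$. Since a point $y$ maximizes $\langle\cdot,g\rangle$ on a compact convex set $K$ iff $y=\pi_K(y+g)$, we get
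\begin{equation}\label{EQ:fix}
q\in\hE(u\oplus b)\iff q=p\big(b+\kappa_u(q)\big).
\end{equation}
If $F_u(w)=b$, then $q=p(w)$ satisfies $w=b+\kappa_u(q)$, so $q\in\hE(u\oplus b)$. If $q\in\hE(u\oplus b)$, then $w=b+\kappa_u(q)$ satisfies $p(w)=q$ and $F_u(w)=b$. This proves the first claim.

Choose an affine subspace $\cR\subset\cV$ such that each element of $\cV$ is uniquely of the form $r\oplus w$, with $r\in\cR$ and $w\in\cW$. By the first claim,
\begin{equation}\label{EQ:homeo}
h(r\oplus w)=\big(r\oplus F_r(w),\,p(w)\big)
\end{equation}
is a bijection from $\cV$ onto $\hE_\cV$, with inverse $(r\oplus b,q)\mapsto r\oplus(b+\kappa_r(q))$. Both mappings are continuous and semi-algebraic. $\hfill\Box$

\medskip

The mapping $F_u$ also computes the index. With full monitoring, the equality of index and degree is well known, see~\cite{DG00}.

\begin{lemma}\label{LM:index}
Let $O$ be open in $\cX$, with no Nash equilibrium of $u$ on its boundary. Then $\ind(\BR,O)$ is the degree at $0$ of $F_u$ on $p^{-1}(O\times\Sigma)$.
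\end{lemma}
\textbf{Proof:} By~\eqref{EQ:fix}, the fixed points of $p\circ\kappa_u$ form the set $\hE(u)$, and by I4 the degree equals $\ind(p\circ\kappa_u,O\times\Sigma)$. We perform three homotopies along which $x$ is a Nash equilibrium at every fixed point $(x,\sigma)$. By I2, they preserve this index.

\smallskip
\textsl{First homotopy.} Let $x_i^+=\pi_{\cX_i}(x_i+u_i\sigma_i)$ and, for $\lambda\in[0,1]$, consider
\[(x,\sigma)\mapsto\Big(x^+,\ \big(\pi_{C_i((1-\lambda)x^++\lambda x)}(\sigma_i-u_i^\top x_i)\big)_i\Big).\]
A fixed point has $x^+=x$, so the fixed points do not depend on $\lambda$. At $\lambda=0$ this mapping is $p\circ\kappa_u$. At $\lambda=1$ it is $g(q)=\pi_{K(x)}(q+G_u(q))$, where $K(x)=\cX\times\prod_iC_i(x)$.

\smallskip
\textsl{Second homotopy.} Let $Q(x)=\prod_iQ_i(x)$, with $Q_i$ as in the proof of Lemma~\ref{LM:labels}, and $S(x)=\BR(x)\times Q(x)\subset K(x)$. The correspondence $S$ is upper semi-continuous by the maximum theorem. Consider $q\mapsto(1-\lambda)g(q)+\lambda S(x)$. For $\lambda=1$, its fixed points form $\hE(u)$. Let $\lambda<1$ and $q=(1-\lambda)g(q)+\lambda q'$ with $q'=(x',\sigma')\in S(x)$. Then $q\in K(x)$ by convexity. The projection inequality and the saddle point property respectively give
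\[\langle G_u(q),g(q)-q\rangle\geq\|g(q)-q\|^2,\qquad
\langle G_u(q),q'-q\rangle=\sum_i\Big(\langle x_i',u_i\sigma_i\rangle-\langle x_i,u_i\sigma_i'\rangle\Big)\geq0 .\]
The combination of the left-hand sides with weights $1-\lambda$ and $\lambda$ is zero. Hence $g(q)=q$, that is, $q\in\hE(u)$.

\smallskip
\textsl{Third homotopy.} Fix $\bar\sigma\in\Sigma$ and consider $q\mapsto\BR(x)\times\big((1-\lambda)Q(x)+\lambda\bar\sigma\big)$. Its fixed points satisfy $x\in\BR(x)$. At $\lambda=1$, the index is $\ind(\BR,O)$ by I3. $\hfill\Box$

\bigskip

We can now define the paths, which release the players one after the other as in~\cite{Ros71,Wil71}. Fix a pure profile $a=(a_1,\dots,a_N)$. For $1\leq k\leq N$, let $\Lambda^k_a(u)$ be the set of pessimistic pairs such that $x_j=a_j$ for all $j>k$ and that carry all labels of $\cA_1\cup\dots\cup\cA_k$, except possibly $a_k$. The \textsl{Lemke-Howson set} is the compact semi-algebraic set
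\[\Lambda_a(u)=\Lambda^1_a(u)\cup\dots\cup\Lambda^N_a(u).\]
For two players with full monitoring, $\Lambda_a^2(u)$ is the classical set of almost fully labelled points with missing label $a_2$, and $\Lambda_a^1(u)$ is the initial move of player 1 to a best reply.

\begin{theorem}\label{TH:main}
Fix any number of players, any information structure and any family $\cV$. For generic $u\in\cV$ and every pure profile $a$:
\begin{itemize}
\item[i)] The number of Nash equilibria is finite and odd. Each of them comes from exactly one fully labelled pair and has index $+1$ or $-1$, and the indices sum to $1$. On a neighborhood of $u$ in $\cV$, the equilibria are constant in number and are analytic functions of the payoffs.
\item[ii)] There is a unique pessimistic pair of the form $q_0=(a,\sigma)$. The set $\Lambda_a(u)$ is a finite disjoint union of simple arcs and simple closed curves, and the end-points of the arcs are exactly $q_0$ and the fully labelled pairs. (If $q_0$ is itself fully labelled, its arc is reduced to this point.)
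\item[iii)] The arc starting at $q_0$ ends at an equilibrium of index $+1$. Every other arc joins two equilibria of opposite indices.
\end{itemize}
\end{theorem}
\textbf{Proof:} \textsl{Step 1: oddness.} By Lemma~\ref{LM:param}, $\dim\hE_\cV=\dim\cV$, so the generic fiber of $\hE_\cV$ is finite. By generic triviality, near a generic $u$ the set $\hE(u')$ consists of distinct points $q_1(u'),\dots,q_m(u')$, analytic in $u'\in\cV$. A non-empty finite convex set is a singleton, so by Lemma~\ref{LM:labels} these points are in bijection with the Nash equilibria.

For small $b$, Lemma~\ref{LM:param} shows that $F_u^{-1}(b)$ consists of the points $w_j(b)=b+\kappa_u(q_j(u\oplus b))$, which are distinct and continuous in $b$. Every $w$ close enough to $w_j(0)$ therefore satisfies $w=w_j(F_u(w))$. So $F_u$ is injective near $w_j(0)$ and has local degree $\pm1$ there. By Lemma~\ref{LM:index}, this degree is the index of the $j$-th equilibrium. The indices sum to $1$ by I1, so $m$ is odd. This proves i).

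\medskip
\textsl{Step 2: a curve of games.} There are finitely many pure profiles, so we may fix $a$. For $t\in[0,N]$ let
\[\gamma_j(t)=\min\{1,\max\{0,j-t\}\}.\]
Let $\gamma(t)\in\cW$ be the bonus with $d=0$ and with $c_j$ equal, up to a constant vector, to $\gamma_j(t)$ times the indicator of $a_j$. Define
\[Z=\Big\{(u,\tau,t,q);\ u\in\cV,\ \tau>0,\ t\in[0,N],\ q\in\hE\big(u\oplus\tau\gamma(t)\big)\Big\}.\]
The change of variable $u'=u\oplus\tau\gamma(t)$ identifies $Z$ with $\hE_\cV\times(0,\infty)\times[0,N]$. By Lemma~\ref{LM:param}, $Z$ is a topological manifold of dimension $\dim\cV+2$, whose boundary is given by $t\in\{0,N\}$. By Lemma~\ref{LM:sard}, for generic $(u,\tau)$ the compact set
\[Y=\big\{(t,q);\ t\in[0,N],\ q\in\hE(u\oplus\tau\gamma(t))\big\}\]
is a one-dimensional manifold whose boundary is given by $t\in\{0,N\}$. The payoffs $u$ for which all $\tau>2\|u\|_\infty$ are exceptional form a semi-algebraic set of dimension less than $\dim\cV$. So for generic $u$ we can fix a non-exceptional $\tau>2\|u\|_\infty$.

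Since $d=0$, all the games $u\oplus\tau\gamma(t)$ have the same pessimistic pairs. When $\gamma_j(t)=1$, the action $a_j$ is the only best reply to any $\sigma_j$. The slice of $Y$ at $t=0$ is thus the set of pessimistic pairs with $x=a$. It is non-empty, convex and finite, so it is a single point $q_0$. The slice at $t=N$ is $\hE(u)$.

\medskip
\textsl{Step 3: the projection $\rho(t,q)=q$ maps $Y$ onto $\Lambda_a(u)$.} For $t\in[k-1,k]$, players $j<k$ get no bonus, the action $a_j$ is strictly dominant for $j>k$, and $a_k$ gets the bonus $s=\tau(k-t)\geq0$. Let $(t,q)\in Y$. An action of $\cA_k\setminus\{a_k\}$ that is optimal against $\sigma_k$ with this bonus is also optimal without it. Hence $q\in\Lambda_a^k(u)$.

Conversely, let $q\in\Lambda_a^k(u)$ and put
\[s=\max_{a'\in\cA_k}(u_k\sigma_k)[a']-(u_k\sigma_k)[a_k]\in[0,\tau).\]
The bonus $s$ makes $a_k$ optimal against $\sigma_k$ and leaves the maximum unchanged. So $(k-s/\tau,q)\in Y$.

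\medskip
\textsl{Step 4: the shape of $\Lambda_a(u)$.} Fix $q\in\Lambda_a(u)$. The bonuses on $a_j$ for which $x_j$ is optimal against $\sigma_j$ solve a system of linear inequalities, so they form an interval. Each $\gamma_j$ is monotone, hence $\rho^{-1}(q)=I\times\{q\}$ for a compact interval $I$. As $Y$ is semi-algebraic of dimension one, only finitely many of these intervals have positive length.

By compactness, $\Lambda_a(u)$ is therefore homeomorphic to the space obtained from $Y$ by collapsing finitely many disjoint closed sub-arcs to points. This turns closed curves into closed curves, and arcs into arcs with the corresponding end-points, unless a whole arc is collapsed. In that case its end-points are $(0,q_0)$ and $(N,q_0)$, so $q_0$ is fully labelled. Conversely, if $q_0$ is fully labelled, then $\rho^{-1}(q_0)=[0,N]\times\{q_0\}$ is a whole arc. This proves ii).

\medskip
\textsl{Step 5: orientation.} Lemma~\ref{LM:param} identifies $Y$ with the zero set of the homotopy $(t,w)\mapsto F_u(w)-\tau\gamma(t)$ on $[0,N]\times\cW$. Take a bounded open neighborhood of one arc whose closure meets no other component. By homotopy invariance of the degree on this neighborhood, the sum of the local degrees at the points of the arc with $t=0$ equals the same sum with $t=N$. At $t=0$ the zero is unique, so its local degree is the total degree, namely $1$. At $t=N$ the local degrees are the indices, by Lemma~\ref{LM:index}. The indices thus sum to $1$ on the arc of $q_0$ and to $0$ on every other arc, which is iii). $\hfill\Box$

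\bigskip

Being semi-algebraic, each arc consists of finitely many analytic pieces along which the labels are constant. The next result describes what remains without genericity, and shows that the pieces are segments in the model of~\cite{Per13}.

\begin{proposition}\label{PR:all}
For every $u\in\cU$ and every pure profile $a$, the set $\Lambda_a(u)$ contains a semi-algebraic path from a pair with $x=a$ to a fully labelled pair. In Example~\ref{EX:models}a with $N=2$, $\Lambda_a(u)$ is a finite union of polytopes, so the arcs of Theorem~\ref{TH:main} are polygonal.
\end{proposition}
\textbf{Proof:} Take generic games $u^n\to u$ and the arcs of Theorem~\ref{TH:main} that start at $a$. Along a subsequence, they converge for the Hausdorff distance to a compact connected set. Being pessimistic and carrying a given label are closed conditions on $(u,q)$. So the limit lies in $\Lambda_a(u)$, and it contains a pair with $x=a$ and a fully labelled pair. These two pairs are in the same component of $\Lambda_a(u)$, which gives the path.

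For the second claim, we use linear programming duality. The conjecture $\sigma_i\in\Delta(\Omega_i)$ is a worst case for $x_i$ iff $\bH_i\sigma_i=\bH_ix_{-i}$ and there are a vector $\eta_i$ and a scalar $\nu_i$ such that
\[s_i=u_i^\top x_i-\bH_i^\top\eta_i-\nu_i\mathbf 1\geq0\qquad\text{and}\qquad s_i[\omega]\,\sigma_i[\omega]=0\ \text{ for all }\omega .\]
Choose which factor vanishes in each product, and for which of the two possible reasons each required label is carried. When $N=2$, all the conditions defining $\Lambda_a^k(u)$ are then linear. Hence this set is a bounded finite union of projections of polyhedra. $\hfill\Box$

\medskip

We turn to stability, and to genericity with respect to payoffs and messages together.

\begin{corollary}\label{CO:stable}
\begin{itemize}
\item[i)] Let $u$ be generic as in Theorem~\ref{TH:main} and let $O$ be a neighborhood of any of its equilibria. If $u'\in\cU$ is close enough to $u$ and the information structure $C'$ is uniformly close enough to $C$, then the game $(u',C')$ has an equilibrium in $O$.
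\item[ii)] In Examples~\ref{EX:models}a and~\ref{EX:models}b, let the message matrices $\bH$ vary, their sizes being fixed. For generic $(\bH,u)$, the number of equilibria is finite and odd, and they are locally analytic in $(\bH,u)$.
\end{itemize}
\end{corollary}
\textbf{Proof:} For i), we may assume that $O$ is open and that its closure contains no other equilibrium. On the boundary of $O$, the largest gain from a unilateral deviation is bounded below by a positive constant. The worst-case payoffs of the games $\big((1-\lambda)u+\lambda u',(1-\lambda)C+\lambda C'\big)$ are uniformly close to those of $(u,C)$, so none of these games has an equilibrium on that boundary. By I2, the index of $O$ in $(u',C')$ is $\pm1$, and I1 concludes.

For ii), apply generic triviality to the semi-algebraic set of triples $(\bH,u,x)$ such that $x$ is an equilibrium. Each component of the base is open, so it contains a pair in which $u$ is generic for $\bH$. The fibers over this component are thus finite and of odd cardinality. $\hfill\Box$

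\medskip

Lemma~\ref{LM:param} concerns pairs $(x,\sigma)$, and in degenerate games $\sigma$ is not determined by $x$. The structure theorem of~\cite{KM86} holds nonetheless for the graph of equilibria itself,
\[E_\cV=\{(u,x);\ u\in\cV,\ x\text{ is a Nash equilibrium of }u\}.\]
The proof uses two theorems on proper cell-like mappings, a class that contains the proper continuous surjections with compact convex fibers. Manifolds are here without boundary. By Daverman~\cite{Dav81}, building on a theorem of Edwards, if a Euclidean neighborhood retract $E$ is the proper cell-like image of an $n$-manifold with $n\geq3$, then $E\times\R^2$ is an $(n+2)$-manifold. By Siebenmann~\cite{Sie72}, a proper cell-like mapping between metric $n$-manifolds with $n\geq5$ is a uniform limit of homeomorphisms.

\begin{theorem}\label{TH:KM}
If $\dim\cU\geq5$, there is a homeomorphism from $\cU$ onto $E_\cU$ whose composition with the projection $E_\cU\to\cU$ is properly homotopic to the identity.
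\end{theorem}
\textbf{Proof:} For every family $\cV$, the mapping $\hE_\cV\to E_\cV$ that forgets $\sigma$ is proper and cell-like, by Lemma~\ref{LM:labels}. Its source is a manifold by Lemma~\ref{LM:param}. Its target is closed and semi-algebraic, hence a Euclidean neighborhood retract.

Let $\cV$ be the family in which the entries of $u_1$ sum to zero, as do those of $u_2$. It has dimension $\dim\cU-2\geq3$. Adding constants to $u_1$ and $u_2$ does not change equilibria, so $E_\cU$ is homeomorphic to $E_\cV\times\R^2$. By Daverman's theorem, $E_\cU$ is a manifold of dimension $\dim\cU$. By Siebenmann's theorem, some homeomorphism $\hE_\cU\to E_\cU$ is within distance $1$ of the forgetful mapping.

Compose it with the homeomorphism~\eqref{EQ:homeo} for the family $\cU$. The payoff component of the image of $r\oplus w$ is $r\oplus F_r(w)$ plus an error $e$ with $\|e\|\leq1$. The linear homotopy from the identity is then
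\[r\oplus w\ \mapsto\ \Big(r\oplus\big(w-\lambda\kappa_r(p(w))\big)\Big)+\lambda e .\]
A bound on this value bounds $r$, hence $\kappa_r$, hence $w$. So the homotopy is proper. $\hfill\Box$

\section{Examples in robust games and with few actions}\label{SE:examples}

With full monitoring, generic bonuses on actions suffice for finiteness. In Theorem~\ref{TH:main}, the bonuses on scenarios cannot be dropped, as a variant of the minimum-effort game shows.

\begin{example}\label{EX:effort}
Consider a robust game with two players and two actions each, and identify $x_i$ with a point of $[0,1]$. Each player hesitates between the payoff mappings $x_1-x_2$ and $x_2-x_1$, so his worst payoff is $-|x_1-x_2|$. Add the same small matrix to both mappings of player $i$. This adds to his worst payoff a function whose slope in $x_i$ is less than $1$ in absolute value. So every profile with $x_1=x_2$ remains an equilibrium.
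\end{example}

In robust games, it is therefore not enough to translate uncertainty polytopes of a fixed shape. The example also shows that Theorem~\ref{TH:main} is not an instance of a general fact on linear perturbations of concave semi-algebraic games.

\bigskip

We now return to the model of~\cite{Per13}. With full monitoring, a non-degenerate $2\times n$ game has at most $n+1$ equilibria, and $3\times n$ games are solved in polynomial time by enumerating the vertices of a three-dimensional best-reply polyhedron. Partial monitoring behaves differently, because a worst case can evaluate a circuit.

A \textsl{program of length $k$} for a mapping $\varphi:\Delta(\cA)\to\R^\cA$ consists of rational affine mappings $\ell_1,\dots,\ell_k,f$ such that
\[g_j^*(y)=\max\big\{0,\ \ell_j(y,g_1^*(y),\dots,g_{j-1}^*(y))\big\}\qquad\text{and}\qquad\varphi(y)=f(y,g^*(y)).\]
The following lemma combines Mehta's evaluation of circuits by linear programs~\cite{Meh14} with an imitation game~\cite{MT10}. What we add is that the linear program can be placed in the messages.

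\begin{lemma}\label{LM:circuit}
From such a program, one can build in polynomial time a two-player game with partial monitoring with the following properties. Player 1 has the action set $\cA$. Player 2 has full monitoring, and his actions are a copy of $\cA$ and a set $\cS$ of size $|\cA|+2k+1$. He gets $1$ by matching the action of player 1, $0$ with any other action of $\cA$, and $-1$ with an action of $\cS$. Against $y\in\Delta(\cA)$, the best replies of player 1 are the maximizers of $\langle\cdot,\varphi(y)\rangle$.
\end{lemma}
\textbf{Proof:} Let the integer $R\geq1$ bound the sum of the absolute values of the coefficients of each $\ell_j$ and of each coordinate of $f$, constants included. By induction, $|\ell_j(y,g^*(y))|\leq R^j$. Put $\varepsilon=1/(1+kR^k)$ and $s_j=g_j-\ell_j(y,g)$. On the affine space of pairs $(y,g)\in\R^\cA\times\R^k$ with $\sum_ay[a]=1$, define
\[\iota(y,g)=\Big(\varepsilon y,\ \varepsilon g,\ \varepsilon s,\ 1-\varepsilon-\varepsilon\sum_j(g_j+s_j)\Big)\in\R^\cS .\]
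These coordinates sum to $1$. The polytope $D=\iota^{-1}(\Delta(\cS))$ contains $(y,g^*(y))$ for every $y\in\Delta(\cA)$, since $g_j+s_j=|\ell_j|$ at this point. Let $\mu_j=2R(1+2R)^{k-j}$, so that $\mu_i-2R\sum_{j>i}\mu_j=2R$.

We claim that, for all $x,y\in\Delta(\cA)$, the point $g^*(y)$ minimizes
\begin{equation}\label{EQ:lp}
\langle\mu,g\rangle+\langle x,f(y,g)\rangle\qquad\text{subject to }(y,g)\in D .
\end{equation}
Let $(y,g)\in D$ and $\delta=g-g^*(y)$. Since $g_j\geq\max\{0,\ell_j(y,g)\}$, we have $\delta_j\geq-R\sum_{i<j}|\delta_i|$, and therefore $\delta_j\geq|\delta_j|-2R\sum_{i<j}|\delta_i|$. Summing with the weights $\mu_j$ gives $\langle\mu,\delta\rangle\geq2R\|\delta\|_1$. The second term of~\eqref{EQ:lp} changes by at most $R\|\delta\|_1$, so the claim follows.

Let $J$ be a rational matrix whose kernel is the linear span of the image of $\iota$. Let $\beta:\R^\cS\to\R^\cA$ return the first block of coordinates divided by $\varepsilon$. For $\sigma=(\sigma_\cA,\sigma_\cS)$, the message of player 1, whatever his own action, is
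\[\bH_1\sigma=\big(\sigma_\cA+\beta(\sigma_\cS),\ J\sigma_\cS\big).\]
On the columns of $\cS$, let row $a$ of $u_1$ be a linear form equal to $\langle\mu,g\rangle+f(y,g)[a]$ at $\iota(y,g)$. It is obtained by reading $y$ and $g$ from the first two blocks, and the constant $1$ from the sum of all coordinates. On the columns of $\cA$, let every entry of $u_1$ equal the largest of the entries just defined.

Let $y\in\Delta(\cA)$. The conjectures compatible with $y$ are those with $\bH_1\sigma=(y,0)$. Moving the mass that $\sigma$ puts on $b\in\cA$ to the distribution $\iota(b,g^*(b))$ preserves the message and does not increase the payoff. So a worst case is found among the conjectures with $\sigma_\cA=0$, which are exactly the $\iota(y,g)$ with $(y,g)\in D$. By the claim, the worst payoff of $x$ is $\langle\mu,g^*(y)\rangle+\langle x,\varphi(y)\rangle$. All the numbers used have polynomial size. $\hfill\Box$

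\begin{proposition}\label{PR:few}
Consider two-player games with partial monitoring in which player 2 has full monitoring.
\begin{itemize}
\item[i)] For every $k\geq1$, there are messages for which a non-empty open set of $2\times(2k+5)$ games have at least $2^k$ Nash equilibria.
\item[ii)] Computing an exact Nash equilibrium of a $3\times n$ game with rational data is PPAD-hard.
\end{itemize}
\end{proposition}
\textbf{Proof:} For i), we iterate the tent mapping $\theta(t)=2t-\max\{0,4t-2\}$, as in~\cite{Tel16}. Let $\cA=\{T,B\}$, identify mixed actions with the probability of $T$, and apply Lemma~\ref{LM:circuit} to $\varphi(y)=(\theta^k(y),1/2)$, which has a program of length $k$. The only best reply to $y=j/2^k$ is $B$ for even $j$ and $T$ for odd $j$.

For all nearby payoffs, the best replies to these points are thus alternately below $1/3$ and above $2/3$. Moreover, the actions of $\cS$ remain strictly dominated, and player 2 is indifferent between his two other actions against some $x^*\in(1/3,2/3)$. The best-reply correspondence of player 1 has a closed graph and its values are non-empty intervals. So each of the $2^k$ intervals $(j/2^k,(j+1)/2^k)$ contains a point $y$ to which $x^*$ is a best reply, and $(x^*,y)$ is an equilibrium.

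\smallskip
For ii), it is PPAD-hard to find an exact fixed point of a mapping $\psi:[0,1]^2\to[0,1]^2$ given by a circuit with rational constants and with the gates $\max$, $+$ and multiplication by a rational constant~\cite[Theorem 14]{Meh14}. Let $|\cA|=3$ and define a self-mapping of $\Delta(\cA)$ by
\[\widetilde\psi(y)=\Big(\frac{\psi_1}2,\ \frac{\psi_2}2,\ 1-\frac{\psi_1+\psi_2}2\Big),\]
where $\psi$ is evaluated at $(\min\{1,2y[1]\},\min\{1,2y[2]\})$. A fixed point $y$ of $\widetilde\psi$ yields the fixed point $(2y[1],2y[2])$ of $\psi$. Since $\max\{s,t\}=s+\max\{0,t-s\}$, a program for $\varphi=\widetilde\psi-\mathrm{id}$ can be computed in polynomial time.

Let $(x,y)$ be an equilibrium of the game given by Lemma~\ref{LM:circuit}. Player 2 only plays actions of $\cA$ that have the largest weight under $x$, and $x$ only plays largest coordinates of $\varphi(y)$. The coordinates of $\varphi(y)$ sum to zero, so the largest one is non-negative, and $\varphi(y)\geq0$ on the support of $y$. Outside this support, $\varphi(y)=\widetilde\psi(y)\geq0$. Hence $\varphi(y)=0$ and $y$ is a fixed point of $\widetilde\psi$. $\hfill\Box$

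\section*{Remaining questions}

Theorem~\ref{TH:main} gives no explicit equations for the exceptional payoffs, and no estimate of the length of the paths. In particular, we do not know how long they are in a random game. The largest number of equilibria of a generic $m\times n$ game with partial monitoring is also unknown to us; by Proposition~\ref{PR:few}, it is at least $2^{\lfloor(n-5)/2\rfloor}$ when $m=2$ and $n\geq7$ is odd. Finally, the homeomorphism of Lemma~\ref{LM:param} and the index formula of Lemma~\ref{LM:index} only use the continuity of conjectures. It is natural to ask which regularity weaker than semi-algebraicity still gives oddness for almost all payoffs.

\end{document}
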